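# Which Quasi-Additive Regression Algorithms Can Be Tuned On-Line?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive learning rates let an on-line algorithm attain the loss *bound* of its best constant learning rate. We ask whether the actual *loss* of that rate can be attained, and we answer the question for quasi-additive (mirror descent) algorithms in linear regression with square loss and bounded examples. Fix a smooth potential with positive definite Hessian on $\mathbb R^n$, $n\ge2$, and a compact interval of positive rates. Let $L^*$ be the loss of the best of these rates on $T$ examples. If the potential is quadratic and the rates obey the usual stability condition, loss $L^*+O(\ln(2+L^*))$ can be guaranteed. For every other such potential, and however narrow the interval, no on-line method can guarantee loss $CL^*+o(T)$ for any constant $C$. This includes randomized methods with unlimited resources.

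We also measure the gap for standard algorithms. For the projected $p$-norm algorithms with $p>2$ and $n\ge2$, started at zero, the smallest loss that can be guaranteed when $L^*\le L$ is $\Theta(\sqrt{TL})$, for $L$ between a constant and a constant fraction of $T$. For Exponentiated Gradient with at least three weights the same holds up to a logarithmic factor.

## 1 Introduction

Auer and Gentile [AG00] showed that a learning rate need not be tuned in advance. Their self-confident algorithms adjust it as the examples arrive, and they satisfy essentially the bound that the optimal constant rate would give. But a bound can be loose, and on a given sequence a well-chosen rate may do far better than its bound. In this paper we determine which smooth quasi-additive regression algorithms can be tuned on-line to the performance of their best rate. In dimension two or more, the answer is the Widrow-Hoff algorithm, up to a change of coordinates, and no other.

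### 1.1 An illustrating example

Consider the unnormalized Exponentiated Gradient algorithm (EGU) [KW97] with two weights. Its state is the vector $\theta\in\mathbb R^2$ of the logarithms of the weights. On an example $(x,y)$ it predicts $\hat y=w\cdot x$ and adds $\eta(y-\hat y)x$ to $\theta$. Imagine one run for each rate $\eta$ in an interval.

The states that predict $(x,y)$ exactly form a curve, and repeating the example brings all runs to this curve. Now change the example gradually, in $m$ small steps. The curve moves and drags the runs with it. Each prediction is off by $O(1/m)$, so the whole movement costs only $O(1/m)$ in square loss.

In this way we can lead one state around the triangle with vertices $(0,0)$, $(0,-1)$, $(1,0)$ and return to the original example. Nearby runs come back to the original curve, but their distances from one another have been multiplied by about $\sqrt e$ (Lemma 6). For Widrow-Hoff the factor is $1$ on every triangle.

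Thus the runs of EGU can be pulled apart while all of them predict almost perfectly. Once they are far apart, we present an instance on which they disagree and choose the label by tossing a coin. Every on-line method suffers a constant expected loss. A narrow band of rates suffers almost none. We then pull the runs of that band apart and start again.

### 1.2 Matching the tuned loss versus matching the tuned bound

Most work on adaptive rates matches tuned bounds. This is so for self-confident algorithms [AG00, ACG02], AdaGrad [DHS11], MetaGrad [EKH21] and Mechanic [CDM23]. Our lower bounds do not conflict with these results, whose comparator is a fixed weight vector.

Koolen, van Erven and Grünwald [KEG14] do compete with the actual regret of the best rate, up to polylogarithmic factors, for the Hedge algorithm. There the state is the rate times a vector that does not depend on the rate. In regression the update depends on the algorithm's own prediction, and this feedback causes the phenomenon above. Combinations of Widrow-Hoff filters with different rates have been studied in signal processing [AFS06]. Regret against general classes of strategies is treated in [HRS13].

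Two negative results are close to ours. Gupta and Roughgarden [GR17] used nested parameter intervals to rule out on-line selection among certain greedy heuristics. Their argument exploits discontinuity in the parameter, whereas our runs depend continuously on the rate. Vansover-Hager, Schliserman, Schlisselberg and Koren [VSSK26] showed that mirror descent, unlike gradient descent, can amplify a perturbation of its starting point exponentially.

Sensitivity alone does not give a regret lower bound. An on-line method may predict the examples that do the amplifying, and may gain more on them than it loses afterwards. Our main step is to amplify at arbitrarily small loss, for every smooth non-quadratic potential.

### 1.3 The learning model

Fix $X,Y>0$ and let $\|\cdot\|$ be the Euclidean norm. An example $(x,y)\in\mathbb R^n\times\mathbb R$ is *admissible* if $\|x\|\le X$ and $|y|\le Y$. Trial sequences consist of admissible examples.

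A *potential* is a strictly convex function $F:\mathbb R^n\to\mathbb R$ with a locally Lipschitz gradient. Given a start $\theta_1$, the *run* of the quasi-additive algorithm [GLS97, KW01] with rate $\eta$ is

$$w_t=\nabla F(\theta_t),\qquad r_t=y_t-w_t\cdot x_t,\qquad \theta_{t+1}=\theta_t+\eta\, r_t\,x_t. \tag{1}$$

We call $\theta_t$ the *state* and $r_t$ the *residual*. In the notation of [AG00], $\nabla F=\mathbf f^{-1}$. The standard choices are:

- $\frac12\|\theta\|^2$ for Widrow-Hoff;
- $\frac12\|\theta\|_p^2$ for the $p$-norm algorithm [GL99];
- $\sum_i e^{\theta^{(i)}}$ for EGU;
- $\ln\sum_i e^{\theta^{(i)}}$ for EG. This function is not strictly convex, but we use it only on a plane where it is.

We say that $F$ is *regular* on an open convex set if it is $C^\infty$ there and its Hessian $H$ is positive definite. We then write $\|v\|_P^2=v^\top H(P)v$.

Fix an interval $I=[\eta_-,\eta_+]$ with $0<\eta_-<\eta_+$. For a trial sequence $S$ of length $T$, put

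$$L_\eta(S)=\sum_{t=1}^T r_t^2,\qquad L^*(S)=\min_{\eta\in I}L_\eta(S).$$

A *master* $M$ is any method, possibly randomized, that predicts $y_t$ from $x_t$ and the earlier examples. It knows $F,\theta_1,I,X,Y$ and $T$. It may vary a rate, simulate all the runs, or ignore them. Its expected cumulative square loss is $L_M(S)$. Constants may depend on $F,\theta_1,I,X,Y$, but never on $T$.

### 1.4 Tunable and untunable algorithms

Section 2 gives a master with logarithmic regret for quadratic potentials and stable rates (Theorem 1). Section 3 contains the main result. If $F$ is regular on $\mathbb R^n$, $n\ge2$, and is not quadratic, then no master stays within a constant factor of $L^*$, even with an additive allowance of $o(T)$ (Theorem 2). Section 4 gives quantitative lower and upper bounds for the $p$-norm and EG algorithms (Theorems 10 and 11). Three technical lemmas are proved in the appendix.

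## 2 Tuning the Widrow-Hoff algorithm

The positive result uses exponential weights [Vov90, KW99]. In each trial the master clips the predictions of all runs to $[-Y,Y]$ and averages them. The weight of rate $\eta$ has density proportional to $\eta^{-1}\exp(-L/(8Y^2))$, where $L$ is the loss of its run so far.

**Theorem 1** *Let $F$ be a quadratic potential with Hessian $H$, and assume $\eta_+x^\top Hx\le1$ whenever $\|x\|\le X$. On every trial sequence this master satisfies*

$$L_M\le L^*+Y^2+8Y^2\ln\left(1+2\Big(1+\frac{L^*}{Y^2}\Big)\ln\frac{\eta_+}{\eta_-}\right).$$

**Proof.** We apply the energy argument of [HSK96] to the derivative $\delta_t=\partial\theta_t/\partial\eta$. Put $h_t=x_t^\top H\delta_t=-\partial r_t/\partial\eta$. Then $\delta_1=0$ and $\delta_{t+1}=\delta_t+(r_t-\eta h_t)x_t$. Hence

$$\eta\big(\delta_{t+1}^\top H\delta_{t+1}-\delta_t^\top H\delta_t\big)\le2\eta h_t(r_t-\eta h_t)+(r_t-\eta h_t)^2=r_t^2-\eta^2h_t^2 .$$

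Summing gives $\eta^2\sum_th_t^2\le L_\eta$. By the Cauchy-Schwarz inequality, $|dL_\eta/d\ln\eta|\le2L_\eta$.

Let $\eta^*$ be optimal. It follows that $L_\eta\le L^*e^{2|\ln(\eta/\eta^*)|}$. Since $\ln(1+1/z)\ge1/(1+z)$, we have $L_\eta\le L^*+Y^2$ whenever

$$|\ln(\eta/\eta^*)|\le a:=\frac1{2(1+L^*/Y^2)}.$$

Under the prior $\pi$ that is uniform in $\ln\eta$, these rates have mass at least $\min\{1,a/\ln(\eta_+/\eta_-)\}$.

For $|y|\le Y$, the function $\hat y\mapsto\exp(-(y-\hat y)^2/(8Y^2))$ is concave on $[-Y,Y]$, and clipping does not increase the loss. Jensen's inequality and telescoping give

$$L_M\le-8Y^2\ln\int e^{-L_\eta/(8Y^2)}\,d\pi(\eta).$$

Restricting the integral to the rates above proves the bound. □

## 3 Non-quadratic potentials

**Theorem 2** *Let $n\ge2$, and let $F$ be regular on $\mathbb R^n$ and not quadratic. Fix any $\theta_1,I,X,Y$ and any $\varepsilon>0$. There is $c>0$ such that, for all large $T$ and every master $M$, some trial sequence $S$ of length $T$ has*

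$$L_M(S)\ge cT\qquad\text{and}\qquad L^*(S)\le\varepsilon\, cT .$$

The sequence is drawn from a distribution that does not depend on $M$, so the adversary is oblivious.

If all instances lie in a two-dimensional subspace $V$, the states stay in the plane $\theta_1+V$ and follow (1) for the restriction of $F$ to that plane. We shall choose a suitable plane through $\theta_1$. In Lemmas 3–6, therefore, $F$ is a potential on $\mathbb R^2$ that is regular on an open convex set $\Omega$. The set $\Omega$ need not contain $\theta_1$.

The integer $m$ is an accuracy parameter. The letter $K$ denotes constants that may change from line to line. They do not depend on $m$, on $\eta\in I$, or on the parameter $\sigma$ introduced below.

### 3.1 Moving the runs at small loss

A *frame* is a pair $(P,x)$ with $P\in\Omega$ and $x\ne0$. Its *curve* is

$$\Gamma(P,x)=\{\theta\in\Omega:\ x\cdot\nabla F(\theta)=x\cdot\nabla F(P)\}.$$

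Since $x^\top Hx>0$, this curve is smooth and transversal to $x$, and it meets each line parallel to $x$ at most once. So $\det(x,\theta-P)$ is a coordinate on it. A state is *$m$-close* to the frame if a translation parallel to $x$, of length at most $1/m$, puts it on the curve.

A *move* is a smooth path of frames $(P(\tau),x(\tau))$, $0\le\tau\le1$, of one of two kinds:

- in a *turn*, $P$ is constant;
- in an *advance*, $x$ is constant and $P$ travels along a segment parallel to $x$.

Put $y(\tau)=x(\tau)\cdot\nabla F(P(\tau))$ and consider the differential equation

$$\dot\theta=\frac{\dot y-\dot x\cdot\nabla F(\theta)}{\|x\|_\theta^2}\;x\qquad\text{in }\Omega. \tag{2}$$

It keeps $x\cdot\nabla F(\theta)-y$ constant, and $P(\tau)$ is a solution. Its flow therefore maps an arc of the initial curve around $P(0)$ diffeomorphically onto an arc of the final curve.

A *route* is a finite chain of moves. Its *transport* is the composition of these maps, wherever the solutions exist. Any two frames are joined by a turn, an advance and another turn.

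Equation (2) does not involve the rate. The first lemma says that all runs can be made to follow it.

**Lemma 3** *Let $J$ be a compact arc of the initial curve of a route, and suppose that the transport $g$ is defined on $J$. There is $d_0>0$ such that, for all large $m$, some sequence of at most $Km$ examples has the following property. Let a run with rate in $I$ begin the sequence at distance $d\le d_0$ from a point $\zeta\in J$. Then*

1. *its loss on the sequence is at most $K(d^2+1/m)$;*
2. *its final state is within $K(d+1/m)$ of $g(\zeta)$, and is $m$-close to the final frame;*
3. *its states stay in a compact set that does not depend on $m$.*

### 3.2 The adversary

A *base arc* consists of a frame $(A,x_0)$, with curve $\Gamma$, and a *coordinate*

$$s(\theta)=\varphi\big(\det(x_0,\theta-A)\big).$$

Here $\varphi$ is smooth and Lipschitz, $\varphi(0)=0$, and $\varphi'$ never vanishes. We require that for each $|u|\le2$ some point $\gamma(u)\in\Gamma$ has coordinate $u$. This point is unique and depends smoothly on $u$.

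After a given sequence of examples, a closed interval of rates *covers* $[u_1,u_2]\subseteq[-1,1]$ if two conditions hold. The states of its runs are all $m$-close to $(A,x_0)$, and the set of their coordinates is exactly $[u_1,u_2]$.

States depend continuously on the rate. We shall often use a familiar fact from interval dynamics [LY75]: if the range of a continuous function on a compact interval contains $[u_1,u_2]$, then some closed subinterval is mapped onto $[u_1,u_2]$.

**Lemma 4** *For every base arc there is $m_0$ with the following property. For every nondegenerate interval $I'\subseteq I$ there is a constant $K'$ such that, for each $m\ge m_0$, some initial sequence of at most $K'+m$ examples leaves a subinterval of $I'$ covering $[-1,1]$. The runs of this subinterval have loss at most $K'$, and they stay in a compact set that does not depend on $m$.*

An *amplifier* for a base arc, with *gain* $\lambda>1$ and *cost* $\kappa\ge0$, has two ingredients. The first is a $C^1$ function $h:[-1,1]\to\mathbb R$ with $h(0)=0$ and $|h'|\ge\lambda$. The second is, for each large $m$, a nondegenerate interval $I_m\subseteq I$ and a sequence of at most $Km$ examples with the following effect.

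> Let a run with rate in $I_m$ begin $m$-close to $(A,x_0)$, with coordinate $u\in[-1,1]$. Then it ends $m$-close to $(A,x_0)$, with coordinate within $K/m$ of $h(u)$. It loses at most $\kappa+K/m$, and it stays in a compact set that does not depend on $m$.

**Lemma 5** *For every base arc there are $\Delta,\sigma_0,K_0>0$ with the following property. Given any amplifier, there is $K$ such that for large $m$, for $K/m\le\sigma\le\sigma_0$, and for*

$$k=\Big\lceil \frac{2\ln(K_0/\sigma)}{\ln\lambda}\Big\rceil,$$

*there are two sequences $S_+,S_-$ of length at most $Kkm$ such that:*

1. *They begin with the same instance, and their first labels differ by $2\Delta$.*
2. *If a subinterval of $I_m$ covers $[-1,1]$ before either sequence, then a subinterval of it covers $[-1,1]$ afterwards. Each run of the latter loses at most $K_0\sigma^2+k(\kappa+K/m)$ on the sequence.*

**Proof.** Each sequence has two parts.

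*The question.* Put $A_\pm=\gamma(\pm\frac12)$, and join $(A_\pm,x_0)$ to $(A,x_0)$ by a route. Both frames have curve $\Gamma$. In the coordinate $u$, the transport is a local diffeomorphism $g_\pm$ with $g_\pm(\pm\frac12)=0$. Choose $c_0\in(0,1]$ and $\sigma_0\le\frac12$ so that $g_\pm$ is defined, with $|g_\pm'|\ge3c_0$, within distance $\sigma_0$ of $\pm\frac12$.

For a small $\xi\in(0,1]$ put

$$z=\xi(A_+-A_-),\qquad y_\pm=z\cdot\nabla F(A_\pm).$$

Strict convexity gives $2\Delta:=y_+-y_->0$. The sequence $S_\pm$ begins with $(z,y_\pm)$. It continues with the sequence of Lemma 3 for the route from $(A_\pm,x_0)$.

Before presenting these examples, pass to a subinterval that covers $[\pm\frac12-\sigma,\pm\frac12+\sigma]$. Let $K_1$ denote constants that depend on neither $\xi$ nor the amplifier. Since $\sigma\ge1/m$, the states are within $K_1\sigma$ of $A_\pm$. On the first example, each run thus has residual at most $K_1\xi\sigma$ in absolute value, and it moves by at most $K_1\xi^2\sigma$.

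A run that had coordinate $u$ is now within $K_1\xi^2\sigma+1/m$ of $\gamma(u)$. For small $\xi$ and large $m$, Lemma 3 applies. The run ends $m$-close to $(A,x_0)$, with coordinate within $K_1(\xi^2\sigma+1/m)$ of $g_\pm(u)$. It has lost at most $K_1(\sigma^2+1/m)$.

Fix $\xi$ so that the first example is admissible and $K_1\xi^2\le c_0$. If $\sigma\ge K_1/(c_0m)$, the error in the coordinate is at most $2c_0\sigma$. At the two ends of the covered interval, $g_\pm$ has opposite signs and absolute value at least $3c_0\sigma$. Hence, with $K_0=\max\{K_1,1/c_0\}$, a subinterval now covers $[-\sigma/K_0,\sigma/K_0]$.

*The amplification.* Present the amplifier's sequence $k$ times. Suppose that an interval covers $[-v,v]$, where $\sigma/K_0\le v\le1$. After one presentation, the runs that had coordinates $\pm v$ have coordinates of opposite signs and of absolute value at least $\lambda v-K/m$. This is at least $\sqrt\lambda\,v$ once $\sigma m$ exceeds a constant. So a subinterval covers $[-v',v']$, where $v'=\min\{1,\sqrt\lambda\,v\}$. After $k$ presentations a subinterval covers $[-1,1]$. Adding up lengths and losses completes the proof. □

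The adversary is given in Figure 1.

> **Initialization:** present the sequence of Lemma 4 for $I'=I_m$.
>
> **For** $i=1,\dots,N$: toss a fair coin, and present $S_+$ or $S_-$ accordingly.
>
> **Finally:** present $(0,0)$ until there have been $T$ trials.
>
> *Figure 1: The adversary with $N$ rounds.*

The outcomes of the coins form a mistake tree in the sense of [Lit88]. Each outcome determines a nested sequence of nonempty intervals of rates. Every rate in the last interval meets the loss bounds of Lemmas 4 and 5 in all rounds.

For a master, the first label of a round is $y_+$ or $y_-$ with equal probability, whatever it has seen before. Any prediction then has expected loss at least $\Delta^2$. So for every master some outcome $S$ satisfies

$$L_M(S)\ge N\Delta^2 . \tag{3}$$

It remains to construct amplifiers of small cost.

### 3.3 Unbalanced triangles

For distinct points $P,Q$ of a set on which $F$ is regular, in any dimension, put $\chi(P,Q)=\|Q-P\|_P/\|Q-P\|_Q$. Put $\chi(P,P)=1$, and define

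$$\Lambda(A,B,C)=\chi(A,B)\,\chi(B,C)\,\chi(C,A).$$

The triangle $ABC$ is *unbalanced* if $\Lambda\ne1$. Collinear triples have $\Lambda=1$. Exchanging $B$ and $C$ inverts $\Lambda$. For the triangle of Section 1.1 the three factors are $e^{1/2}$, $e^{-1/2}$ and $e^{1/2}$.

**Lemma 6** *Let $ABC$ be an unbalanced triangle in $\Omega$, and let $x_0\ne0$. For all small $\omega>0$, the frame $(A,x_0)$ with $s(\theta)=\det(x_0,\theta-A)/\omega$ is a base arc. It has an amplifier with cost $0$ and $I_m=I$.*

**Proof.** Assume $\Lambda>1$. Consider the following closed route. Turn from $x_0$ to $B-A$ and advance to $B$. Turn to $C-B$ and advance to $C$. Turn to $A-C$ and advance to $A$. Turn back to $x_0$. We compute the derivative of its transport at $A$, using the coordinate $\det(x,\theta-P)$ on each curve.

An advance preserves this coordinate, because $\theta$ and $P$ both move parallel to $x$.

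Consider a turn at $P$, and let $\delta(\tau)$ be a tangent vector to the curve at $P$, carried by the flow. Tangency means $x^\top H(P)\delta=0$. By (2), $\dot\delta$ is parallel to $x$. Hence $\|\delta\|_P$ is constant. Since $x$ and $\delta$ are orthogonal with respect to $H(P)$,

$$|\det(x,\delta)|=\frac{\|x\|_P\,\|\delta\|_P}{\sqrt{\det H(P)}} .$$

So the derivative of a turn from $x$ to $x'$ has absolute value $\|x'\|_P/\|x\|_P$. For the whole route we get

$$\frac{\|B-A\|_A}{\|x_0\|_A}\cdot\frac{\|C-B\|_B}{\|B-A\|_B}\cdot\frac{\|A-C\|_C}{\|C-B\|_C}\cdot\frac{\|x_0\|_A}{\|A-C\|_A}=\Lambda .$$

For small $\omega$, the points $\gamma(u)$, $|u|\le2$, exist and the transport $g$ is defined on them. By continuity, $h=s\circ g\circ\gamma$ then satisfies $|h'|\ge\sqrt\Lambda$ on $[-1,1]$. Also $h(0)=0$. Lemma 3 with $d\le1/m$ supplies the examples. □

Few potentials lack an unbalanced triangle. Call $F$ a *hyperboloid* if

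$$F(\theta)=a\sqrt{1+\|E(\theta-\theta_*)\|^2}+b\cdot\theta+b_0, \tag{4}$$

where $a>0$ and $E$ is invertible. The last assertion of the next lemma is a case of the classical Maschke-Pick-Berwald characterization of quadrics [NS94]. The appendix includes a direct proof. Subscripts in (5) denote partial derivatives.

**Lemma 7** *Let $F$ be regular on an open convex set $\Omega\subseteq\mathbb R^n$, $n\ge2$, and let $A\in\Omega$. Suppose that $\Lambda(A,B,C)=1$ for all $B,C\in\Omega$. Then there is a smooth function $\rho>0$ on $\Omega$ such that*

$$\rho F_{ijk}+\rho_iF_{jk}+\rho_jF_{ik}+\rho_kF_{ij}=0\qquad\text{for all }i,j,k. \tag{5}$$

*If $\Omega=\mathbb R^n$, then $F$ is quadratic or a hyperboloid.*

### 3.4 The hyperboloid

For a hyperboloid, all transports preserve hyperbolic length, so no route amplifies. Instead we carry the runs far from the origin, where a very small residual stretches that length.

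**Lemma 8** *Let $F(\theta)=\sqrt{1+\|\theta\|^2}$ on $\mathbb R^2$. Take the base arc with $A=0$, $x_0=(0,1)$ and $s(\theta)=\operatorname{arsinh}\theta^{(1)}$, so that $\gamma(u)=(\sinh u,0)$. There is $c>0$ such that, for every large $R$, this base arc has an amplifier with gain $1+cR^{-5/2}$ and cost $Y^2R^{-3}$.*

**Proof.** Measure the length of curves with the quadratic form

$$q_\theta(\delta)=\min_{t\in\mathbb R}\big(\|\delta-t\theta\|^2+t^2\big)=\|\delta\|^2-\frac{(\theta\cdot\delta)^2}{1+\|\theta\|^2}\ \ge\ \frac{\|\delta\|^2}{1+\|\theta\|^2}.$$

At the minimizer $t$ we have $\delta-t\theta=\sqrt{1+\|\theta\|^2}\,H(\theta)\delta$.

Let $\theta(\tau)$ be any solution of (2) on the moving curve, and let $\delta(\tau)$ be a tangent vector carried by the flow. Both $\dot\theta$ and $\dot\delta$ are parallel to $x$, and $x^\top H(\theta)\delta=0$. Therefore

$$\frac d{d\tau}\,q_\theta(\delta)=2(\delta-t\theta)\cdot(\dot\delta-t\dot\theta)=0 .$$

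So a compact arc through $P(0)$ keeps its length for as long as its flow exists. Along any curve, $\operatorname{arsinh}\|\theta\|$ changes by at most the length. The moving arc contains $P(\tau)$, so it stays in a fixed compact set, and its flow exists up to $\tau=1$.

On the horizontal axis, $u$ is an arc-length parameter. Thus a route from $(\gamma(u_1),x_0)$ to $(\gamma(u_2),x_0)$ has transport $u\mapsto u_2\pm(u-u_1)$ on the whole axis.

Let $\xi=\min\{X,Y\}$, and consider the example with instance $(\xi,0)$ and label $\xi(1-R^{-3/2})$. With rate $\eta_-$ it sends the state $(v,0)$ to $(\bar v,0)$, where

$$\bar v=v-\eta_-\xi^2\Big(R^{-3/2}-1+\frac v{\sqrt{1+v^2}}\Big).$$

Let $\psi$ be this map in the coordinate $u=\operatorname{arsinh}v$. Suppose that $|u-\ln R|\le1$. Then $v=\Theta(R)$, and the expression in parentheses is $R^{-3/2}-O(R^{-2})$. For large $R$ it lies in $(0,R^{-3/2}]$, so the loss on the example is at most $Y^2R^{-3}$. Moreover $d\bar v/dv=1-O(R^{-3})$. Hence, for some $c>0$ and all large $R$,

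$$\psi'(u)=\frac{d\bar v}{dv}\sqrt{\frac{1+v^2}{1+\bar v^2}}=\big(1-O(R^{-3})\big)\big(1+\Theta(R^{-5/2})\big)\ge1+cR^{-5/2}.$$

The amplifier has three parts: a route from $(\gamma(0),x_0)$ to $(\gamma(\ln R),x_0)$, this one example, and a route from $(\gamma(\psi(\ln R)),x_0)$ back to $(\gamma(0),x_0)$. Its function is

$$h(u)=\pm\big(\psi(\ln R\pm u)-\psi(\ln R)\big).$$

Take $I_m=[\eta_-,\eta_-+1/m]$ and realize both routes by Lemma 3. The update on the middle example is locally Lipschitz in the state and in the rate. So all errors, and all additional losses, are at most $K/m$, where $K$ may depend on $R$. □

**Proof of Theorem 2.** Suppose first that $F$ is not a hyperboloid. By Lemma 7 there is an unbalanced triangle with vertex $\theta_1$. We restrict $F$ to its plane and apply Lemma 6.

If $F$ is a hyperboloid, we restrict it to any plane through $\theta_1$, where it again has the form (4). The substitutions

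$$\tilde\theta=E(\theta-\theta_*),\qquad\tilde x=Ex,\qquad\tilde y=(y-b\cdot x)/a,\qquad\tilde\eta=a\eta$$

turn (1) into the algorithm of Lemma 8. They divide the losses of runs and masters by $a^2$. Sufficiently small examples $(\tilde x,\tilde y)$ come from admissible ones. So it suffices to treat the potential of Lemma 8.

In both cases we have a fixed base arc, and hence fixed $\Delta,\sigma_0,K_0$. It has amplifiers for which $\kappa+\kappa/\ln\lambda$ is as small as we like. We make three choices, in this order:

- $\sigma\le\sigma_0$ such that $K_0\sigma^2\le\varepsilon\Delta^2/6$;
- an amplifier such that $k\kappa\le\varepsilon\Delta^2/6$;
- $m$ so large that Lemmas 4 and 5 apply and $kK/m\le\varepsilon\Delta^2/6$.

Now the initialization has constant length and constant loss. Each round has length at most a constant $\ell$, and it costs the surviving rates at most $\varepsilon\Delta^2/2$.

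Put $N=\lceil T/(2\ell)\rceil$ and $c=\Delta^2/(2\ell)$. For large $T$ the adversary fits in $T$ trials, and every outcome has $L^*\le O(1)+N\varepsilon\Delta^2/2\le\varepsilon cT$. By (3), some outcome has $L_M\ge cT$. □

The winning rates lie in a very short interval. The next corollary shows what remains at finite precision. Up to a constant factor, a grid of rates is as hard to compete with as the same number of unrelated experts.

**Corollary 9** *Under the assumptions of Theorem 2, the minimax regret in $T$ trials against the best of $Q$ equally spaced rates spanning $I$ is $\Theta(\min\{T,\ln Q\})$, once this minimum exceeds a constant.*

**Proof.** Exponential weights give regret at most $8Y^2\ln Q$. Predicting zero gives regret at most $Y^2T$.

For the lower bound, use the construction above with $\varepsilon=\frac12$ and horizon $T'\le T$, and pad it with $(0,0)$. The runs of the last interval stay in a compact set that does not depend on $T'$. On that set the update is Lipschitz in the state and the rate. So the final coordinates of two such runs differ by at most $K^{T'}|\eta-\eta'|$. Since the interval covers $[-1,1]$, its length is at least $K^{-T'}$. It therefore contains a grid point if $T'=\min\{T,\lfloor c'\ln Q\rfloor\}$ for a small $c'>0$. The regret against that point is at least $cT'/2$. □

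## 4 The $p$-norm and EG algorithms

Amplifiers of cost zero give more than Theorem 2. The master's loss can grow polynomially while the best rate has bounded total loss. By the *projected* $p$-norm algorithm we mean, as in [AG00], the version that rescales the weights into $\{w:\|w\|_q\le U\}$ after each update, where $1/p+1/q=1$ and $U>0$ is fixed.

**Theorem 10** *Fix $I,X,Y$. For each algorithm below there are $c,L_0>0$ with the following property. If $L_0\le L\le cT$, then for every master $M$, even one that knows $L$, some trial sequence of length $T$ has $L^*\le L$ and:*

*(a) $L_M\ge c\sqrt{TL}/\ln(T/L)$, for EG with $n\ge3$ and for every potential that is regular on $\mathbb R^n$, $n\ge2$, and is neither quadratic nor a hyperboloid. This includes EGU. The start $\theta_1$ is arbitrary.*

*(b) $L_M\ge c\sqrt{TL}$, for the $p$-norm algorithm with $2<p<\infty$, $n\ge2$ and $\theta_1=0$, projected or not.*

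**Proof.** We show that a round can be played in at most $Km\ell$ trials, at a loss of at most $K\ell/m$ to the surviving rates. Here $\ell=\ln m$ in case (a) and $\ell=1$ in case (b). In both cases $\sigma=m^{-1/2}$ and $I_m=I$.

*Case (a).* The gradient of a quadratic potential has the whole space as its range, and that of a hyperboloid has an open ellipsoid. For EGU the range is an orthant. For EG, restrict to the plane through $\theta_1$ in which only the first two coordinates vary. The restriction is regular, and the range of its gradient is an open triangle. So in every case Lemmas 7 and 6 give an amplifier of cost $0$ in a plane through $\theta_1$. Lemma 5 applies with $k=O(\ln m)$.

*Case (b).* Restrict to a coordinate plane, and let $\Omega$ be its open positive quadrant, where $F$ is regular. We claim that $\Omega$ contains an unbalanced triangle. Otherwise (5) holds. The Hessian is homogeneous of degree zero, so $\sum_i\theta^{(i)}F_{ijk}=0$. Contracting (5) with $(\theta,\theta,\theta)$ gives $\theta\cdot\nabla\rho=0$. Contracting it with $(\theta,\theta,v)$ then gives $v\cdot\nabla\rho=0$ for every $v$. By (5), $F$ is quadratic on $\Omega$. This contradicts $F(1,t)=\frac12+t^p/p+o(t^p)$ as $t\downarrow0$.

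Apply Lemma 6 with $x_0=A$, so that $s$ is linear. Take $\omega$ so small that the advances from $A$ to $A/2$ and from $A$ to $2A$ also have transports defined on $\gamma([-1,1])$. Their final curves are $\Gamma/2$ and $2\Gamma$. Their instances are parallel to $A$, so they never change $s$.

Let $m$ be a power of two. To play *at level $j$* means to multiply all labels by $2^{-j}$, to regard $2^j\theta$ as the state, and to use $m_j=2^{-j}m$ in place of $m$. Since $\nabla F$ is homogeneous of degree one, $2^j\theta$ then follows (1) for the original labels. Actual losses are multiplied by $4^{-j}$.

Begin a round with the question from Lemma 5. A subinterval then covers $[-2^{-J},2^{-J}]$ at level $0$, for an integer $J$ with $2^J=\Theta(\sqrt m)$. All the $m_j$ with $j\le J$ are large. We replace the amplification by two passes.

- For $j=0,\dots,J-1$, advance from $A$ to $A/2$ at level $j$. Covering $[-v,v]$ at level $j$ becomes covering $[-2v,2v]$ at level $j+1$. At level $J$ we cover $[-1,1]$.
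- For $j=J,\dots,1$, advance from $A$ to $2A$ at level $j$. We then cover $[-\frac12,\frac12]$ at level $j-1$. A constant number of uses of the amplifier at that level restores $[-1,1]$.

Level $j$ takes $O(m_j)$ trials and costs $O(4^{-j}/m_j)=O(2^{-j}/m)$. Summing over $j$, the round has length $O(m)$ and loss $O(1/m)$.

*Choice of parameters.* Let $K\ge1$ also bound the constant $K'$ of Lemma 4. Take a power of two $m$ with $\sqrt{T/L}\le m<2\sqrt{T/L}$, and put

$$N=\Big\lfloor\frac{\sqrt{TL}}{4K\ell}\Big\rfloor,\qquad L_0=2K.$$

If $c$ is small, then $m$, $T$ and $N$ are large. The adversary uses at most $K+m+T/2\le T$ trials, and $L^*\le K+L/4\le L$. Inequality (3) gives the stated bounds.

Finally consider the projected algorithm. The surviving runs stay in a bounded set that does not depend on $T$ or $L$. Multiplying all labels by a small constant $t$ multiplies their states by $t$, so these runs are never projected. Their losses, and the bound (3), are multiplied by $t^2$. □

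For EG and the projected $p$-norm algorithms, there are constants $W,G$ such that all runs satisfy

$$\|w_t\|\le W,\qquad\|w_{t+1}-w_t\|\le G|r_t| . \tag{6}$$

Indeed, their weights are bounded and their maps $\nabla F$ are Lipschitz. Rescaling at most doubles the $q$-norm of a step. A standard tracking argument [HW01] now gives an upper bound.

**Theorem 11** *Assume (6). Let $M$ be the Widrow-Hoff algorithm with rate $1/X^2$, started at zero and projected onto the Euclidean ball of radius $W$. On every trial sequence of length $T$,*

$$L_M\le4L^*+2X^2W^2+8X^2WG\sqrt{TL^*}.$$

**Proof.** Let $w_t,r_t$ belong to the best run. Let $v_t,e_t$ be the weights and residuals of $M$. Since $(v_t-w_t)\cdot x_t=r_t-e_t$, and projection does not increase the distance to $w_t$,

$$\|v_{t+1}-w_t\|^2-\|v_t-w_t\|^2\le\frac{2e_tr_t-e_t^2}{X^2}\le\frac{2r_t^2-e_t^2/2}{X^2}.$$

Replacing $w_t$ by $w_{t+1}$ in the first term increases it by at most $4WG|r_t|$. Sum over $t$ and use $\sum_t|r_t|\le\sqrt{TL^*}$. □

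For $L_0\le L\le cT$, the minimax loss under the promise $L^*\le L$ is therefore $\Theta(\sqrt{TL})$ for the projected $p$-norm algorithms of Theorem 10(b). For EG with $n\ge3$ it is within a factor $O(\ln(T/L))$ of this. The master of Theorem 11 never looks at the runs. In the worst case, no way of tuning or combining them improves on it by more than these factors.

## 5 Conclusions and open problems

For regular potentials in dimension at least two, and for sufficiently small rates, the competitive ratio of on-line tuning for square-loss regression is either one or infinite. It is one exactly for quadratic potentials. For all the others, guarantees that match a tuned bound cannot be strengthened to guarantees that match the tuned loss.

Our lower bounds concern worst-case sequences and an interval of rates that does not depend on $T$. We have not determined how the constants behave when the rates shrink with $T$, or what happens when the examples are randomly perturbed. We also do not know whether the logarithm in Theorem 10(a) is needed for EG, or what replaces $\sqrt{TL}$ for the hyperboloid.

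## A Appendix

We prove Lemmas 3, 4 and 7.

### Proof of Lemma 3

It suffices to treat one move. For a route we apply the result to each move in turn, replacing $\zeta$ by its image and $d$ by $K(d+1/m)$.

The solutions of (2) that start in $J$ sweep out a compact subset of $\Omega$. Choose $d_1>0$ and a compact convex set $Z\subset\Omega$ that contains all points within $2d_1$ of this subset. On $Z$, the eigenvalues of $H$ lie in some interval $[\alpha,\beta]$ with $\alpha>0$.

Multiplying $x(\tau)$ by a constant changes neither (2) nor the curves. So we may assume that the examples $(x(\tau),y(\tau))$ are admissible and that $\eta_+\beta\|x(\tau)\|^2\le1$. Put

$$\nu=1-\eta_-\alpha\min_\tau\|x(\tau)\|^2<1.$$

Let $\tau_j=\min\{j/m,1\}$ and $(x_j,y_j)=(x(\tau_j),y(\tau_j))$. We present these examples for $j=0,\dots,2m-1$. Let $\vartheta_j$ be the state after $j$ of them, and let $\zeta_j$ be the solution of (2) from $\zeta$ at time $\tau_j$. Put

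$$e_j=\vartheta_j-\zeta_j,\qquad r_j=y_j-x_j\cdot\nabla F(\vartheta_j),\qquad b_j=\det(x_j,e_j).$$

Suppose that $\|e_j\|\le d_1$. Since $y_j=x_j\cdot\nabla F(\zeta_j)$, we have $r_j=-x_j^\top\bar He_j$, where $\bar H$ is the average Hessian between $\zeta_j$ and $\vartheta_j$. The linear map $e\mapsto(x_j^\top\bar He,\det(x_j,e))$ has bounded entries. Its determinant $x_j^\top\bar Hx_j$ is bounded away from zero. Hence

$$\|e_j\|\le K(|r_j|+|b_j|). \tag{7}$$

The update has length $\eta|r_j|\|x_j\|\le\|e_j\|$. So $\vartheta_{j+1}\in Z$, and

$$\|e_{j+1}\|\le2\|e_j\|+K/m. \tag{8}$$

By the mean value theorem, the update multiplies the residual on example $j$ by a factor in $[0,\nu]$. Passing to example $j+1$ changes the residual by $O(1/m)$. Thus

$$|r_{j+1}|\le\nu|r_j|+K/m. \tag{9}$$

The vector $\vartheta_{j+1}-\vartheta_j$ is parallel to $x_j$. By (2), so is $\zeta_{j+1}-\zeta_j$, up to an error $O(m^{-2})$. Also $x_{j+1}-x_j=O(1/m)$. Together with (7) and (8), this gives

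$$|b_{j+1}-b_j|\le\frac Km\|e_{j+1}\|+\frac K{m^2}\le\frac Km\Big(|b_j|+|r_j|+\frac1m\Big). \tag{10}$$

Initially $|r_0|,|b_0|\le Kd$. Suppose that $\|e_i\|\le d_1$ for all $i\le j$. Then (9) gives

$$|r_j|\le K(\nu^jd+1/m).$$

Since $(1+K/m)^{2m}\le e^{2K}$, inequality (10) gives $|b_j|\le K(d+1/m)$. By (7), $\|e_j\|\le K(d+1/m)$. These constants do not depend on $j$. If $d_0$ is small and $m$ is large, (8) yields $\|e_{j+1}\|\le d_1$. By induction the bounds hold for all $j\le2m$.

This proves claim 3 and the distance bound in claim 2. Summing $r_j^2$ proves claim 1.

The last $m$ examples are identical, so $|r_{2m}|\le K\nu^m$. Inside $Z$, the function $x(1)\cdot\nabla F$ increases at rate at least $\alpha\|x(1)\|$ per unit length in the direction $x(1)$. So the final curve is reached from $\vartheta_{2m}$ by a translation parallel to $x(1)$ of length at most $K\nu^m$. For large $m$ this is at most $1/m$. □

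### Proof of Lemma 4

We first describe the effect of repeating one example. Let the state be $\zeta+tx$, and let the example be $(x,x\cdot\nabla F(\zeta))$. The update is

$$t\mapsto t-\eta\phi(t),\qquad\phi(t)=x\cdot\big(\nabla F(\zeta+tx)-\nabla F(\zeta)\big).$$

The function $\phi$ is strictly increasing, and $\phi(0)=0$. Let $\beta$ be a Lipschitz constant of $\nabla F$ on the segment from the state to $\zeta$. Take $x$ so short that the example is admissible and $\eta_+\beta\|x\|^2\le1$.

Then $t$ never changes sign. While $|t|\ge t_0>0$, each repetition reduces $|t|$ by at least $\eta_-\min\{\phi(t_0),-\phi(-t_0)\}$. So the state converges to $\zeta$, uniformly in $\eta\in I$. If the segment lies in a fixed compact subset of $\Omega$, then $|\phi(t)|\ge\alpha\|x\|^2|t|$ for some $\alpha>0$. In that case the convergence is geometric and the total loss is bounded.

Let $I'=[\eta_1,\eta_2]$. Choose $P$ and $v$ with $P+\eta_1v=\gamma(-2)$ and $P+\eta_2v=\gamma(2)$. Let $Z\subset\Omega$ be a compact convex neighborhood of the convex hull of $\gamma([-2,2])$. The initial sequence has three stages.

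1. Repeat an example as above, with $\zeta=P$ and $x$ parallel to $P-\theta_1$. This brings all runs as close to $P$ as we wish.

2. Present $N'$ copies of $(v/(N'Y),Y)$, with $N'$ large. While the state is within $2\eta_+\|v\|+1$ of $P$, the prediction is $O(1/N')$, and each update is $\eta v/N'+O(1/N'^2)$. By induction the state stays in that ball, and it moves by $\eta v+O(1/N')$ in total. So we can make all states uniformly as close to $P+\eta v$ as we wish. For $\eta\in I'$ they then lie in $Z$, and their coordinates range over a set containing $[-1,1]$. Pass to a subinterval whose set of coordinates is exactly $[-1,1]$.

3. Repeat $m$ times the example $(x,x\cdot\nabla F(A))$, where $x$ is a short multiple of $x_0$. Coordinates do not change. A run with coordinate $u$ converges geometrically to $\gamma(u)$ inside $Z$. It is $m$-close to $(A,x_0)$ once $m\ge m_0$, where $m_0$ does not depend on $I'$.

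The first two stages do not depend on $m$, and the third has bounded loss. □

### Proof of Lemma 7

Put $\rho(P)=\chi(A,P)^{2/3}$. The assumption says that $\chi(B,C)^2=\rho(C)^3/\rho(B)^3$ for all $B,C$. Fixing $B\ne C$ shows that $\rho$ is smooth near $C$.

The same identity says that $\rho(P+tv)^3\|v\|_{P+tv}^2$ does not depend on $t$. Differentiating at $t=0$ gives

$$\rho\sum_{i,j,k}F_{ijk}v_iv_jv_k+3(v\cdot\nabla\rho)\,v^\top Hv=0\qquad\text{for all }v.$$

The left side of (5) is a symmetric tensor, and this is its cubic form. So (5) holds.

Differentiate (5) with respect to the $l$-th variable, exchange $k$ and $l$, and subtract. What remains is

$$\rho_{il}F_{jk}+\rho_{jl}F_{ik}=\rho_{ik}F_{jl}+\rho_{jk}F_{il}.$$

Multiply by $(H^{-1})_{jk}$ and sum over $j$ and $k$. This gives $\rho_{il}=\mu F_{il}$, where $\mu=\operatorname{tr}(H^{-1}\nabla^2\rho)/n$.

The symmetry of the third derivatives of $\rho$ now gives $\mu_kF_{ij}=\mu_jF_{ik}$. Multiplying by $(H^{-1})_{ij}$ and summing over $i$ and $j$ yields $n\mu_k=\mu_k$. Since $n\ge2$, the function $\mu$ is constant. Hence $\rho-\mu F$ is affine.

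Now let $\Omega=\mathbb R^n$. If $\mu\le0$, then $\rho$ is positive and concave on $\mathbb R^n$, and so it is constant. By (5), $F$ is quadratic.

If $\mu>0$, multiplying (5) by $2\mu$ gives $(\rho^2)_{ijk}=0$. So $\rho^2$ is a positive polynomial of degree at most two. Its quadratic part is positive semidefinite. If that part vanished in some direction, then $\rho^2$ would be affine and positive, hence constant, along the lines in that direction. This is impossible because $\nabla^2\rho=\mu H$ is positive definite. Completing the square in $\rho^2$ shows that $F$, which is $\rho/\mu$ plus an affine function, has the form (4). □
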